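# Partial Identifiability from a Single Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2022) showed that data from sufficiently diverse domains determine each changing latent component of a nonlinear generative model, even when other components never change. The existing proofs differentiate a density identity twice, solve the resulting linear systems, and treat the invariant components separately. We give a simpler proof of the full theorem. Near any point, some combination of log-likelihood ratios agrees to second order with the square of one true component. In the estimated coordinates, the same combination is a sum of one-variable functions. The square of a linear form is such a sum only when the form involves a single variable, and the theorem follows. The argument uses one derivative of the map between the two models and no derivative of the estimated densities. We also give a short proof of the companion theorem on the invariant subspace, and show that its additional assumption cannot hold as stated.

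## 1. Introduction

In multi-source domain adaptation, one observes features $\mathbf x$ in several domains $\mathbf u$ and wishes to predict in a domain that has no labels. This is possible only if the domains are related. Kong et al. (2022) relate them through a latent variable model, in which $n_c$ components keep their distribution and $n_s$ components change. Their main theorem states that $2n_s+1$ sufficiently different domains determine the changing components, up to their order and an invertible transformation of each. A companion theorem concerns the invariant components as a block.

The hypothesis of the main theorem is that certain vectors of first and second derivatives of log-densities form a basis. It is normally used after a long differentiation, to show that a homogeneous linear system has only the zero solution. We use it before any differentiation of the unknown map, to construct one function of the data distribution that locally looks like $z_i^2$. Let $\mathbf v$ be the gradient of $z_i$ with respect to the estimated variables $\hat{\mathbf z}$. Reading this function in the estimated model gives

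$$
(\mathbf v\cdot\hat{\mathbf z})^2=\sum_{k\text{ changing}}v_k^2\,\hat z_k^2 .
$$

Hence $\mathbf v$ points along a single changing axis.

Our contributions are as follows. (1) We prove the component-wise theorem from this identity, under the original assumptions and with less smoothness. (2) We prove the block-wise theorem in two short paragraphs. (3) We show that the assumption specific to the block-wise theorem is never satisfied when both blocks are present. This does not affect the component-wise theorem.

## 2. Related Work

Nonlinear independent component analysis is unidentifiable without additional structure (Hyvärinen & Pajunen, 1999). Hyvärinen & Morioka (2016) and Hyvärinen et al. (2019) obtained identifiability by comparing distributions indexed by an auxiliary variable. We take from them the observation that the Jacobian determinant cancels in a density ratio. The latter paper introduced the linear independence assumption used below, together with the standard proof: a linear system whose unknowns are products of first derivatives, and mixed second derivatives, of the map between the two models. The recent framework of Yi et al. (2026) recovers that result through the same system.

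Kong et al. (2022) adapt this proof to models with invariant components. Their system shows that a true changing component depends on only one estimated component, and a further argument is needed to show that this component is a changing one. Li et al. (2023) and Sun et al. (2024) exclude the invariant components with another, first-order, linear system, which requires only $n_s+1$ domains.

The closest precedent for our argument is Montagna (2026), on causal discovery with rescaled Gaussian sources. That work uses the classical fact that a Hessian transforms by congruence at a critical point. It evaluates two sums of log-likelihood ratios at the common mean of the sources, and determines the support of the Jacobian at that point by an eigenvalue argument. The use of a spanning assumption to produce a coordinate vector also has precedents, for example in Zheng et al. (2022).

Block-wise identifiability of content was studied for paired data by von Kügelgen et al. (2021). The assumption that Kong et al. introduced for unpaired data is also adopted by Shrestha & Fu (2025) and Timilsina et al. (2026).

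In this paper, we create a critical point wherever we need one, and choose its quadratic part to be a single square. This one function replaces both the mixed-derivative system and the separate treatment of the invariant components.

## 3. The Generating Process and Its Likelihood Ratios

The model of Kong et al. (2022) is

$$
\mathbf z_c\sim p_{\mathbf z_c},\qquad \tilde{\mathbf z}_s\sim p_{\tilde{\mathbf z}_s},\qquad \mathbf z_s=f_{\mathbf u}(\tilde{\mathbf z}_s),\qquad \mathbf x=g(\mathbf z_c,\mathbf z_s). \tag{1}
$$

The two draws are independent, $f_{\mathbf u}$ is monotonic in each component, and $g$ is smooth and invertible. We write $\mathbf z=(\mathbf z_c,\mathbf z_s)\in\mathcal Z=\mathcal Z_c\times\mathcal Z_s\subseteq\mathbb R^n$, and let $S=\{n_c+1,\dots,n\}$ index the changing components. The density of $\mathbf z$ in domain $\mathbf u\in\mathcal U$ is denoted by $p_{\mathbf u}$.

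An *estimated model* is a second model of the same form, marked with hats. As in the original, it has the same block dimensions, its densities $\hat p_{\mathbf u}$ are positive and factorize over the components, and its invariant block has the same law in all domains. It *matches the data* if it gives $\mathbf x$ the true distribution in every domain. The two latent spaces are then related by

$$
h=g^{-1}\circ\hat g:\hat{\mathcal Z}\to\mathcal Z .
$$

**Regularity.** We make explicit two conventions that the original proof uses. First, $h$ is a diffeomorphism. We need only that $h$ and $h^{-1}$ are $C^1$ and that each $\hat p_{\mathbf u}$ is continuous. Second, $\mathcal Z$ and $\hat{\mathcal Z}$ are products of open intervals, such as $\mathbb R^n$. This is what allows one to pass from vanishing partial derivatives to a function of one variable. On disconnected supports the theorem itself can fail (Appendix A.3).

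**Likelihood ratios.** If the estimated model matches the data, then $\hat p_{\mathbf u}=(p_{\mathbf u}\circ h)\,|\det \mathbf J_h|$. This holds at every point because both sides are continuous. Dividing two such identities gives

$$
\frac{\hat p_{\mathbf u}}{\hat p_{\mathbf u'}}=\frac{p_{\mathbf u}}{p_{\mathbf u'}}\circ h\qquad\text{for all }\mathbf u,\mathbf u'\in\mathcal U. \tag{2}
$$

## 4. Identifiability of the Two Latent Blocks

We state the theorem on the changing components in Section 4.1 and the theorem on the invariant subspace in Section 4.2.

### 4.1. Identifiability of Each Changing Component

**Theorem 1** (Kong et al., 2022). *Suppose that the process (1) satisfies the following assumptions.*

- *A1 (Smooth and positive density): each $p_{\mathbf u}$ is positive and $C^2$ on $\mathcal Z$.*
- *A2 (Conditional independence): $\log p_{\mathbf u}(\mathbf z)=\sum_{k=1}^n q_k(z_k,\mathbf u)$, where $q_k(\cdot,\mathbf u)$ is the log-density of $z_k$ in domain $\mathbf u$.*
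- *A3 (Linear independence): for each $\mathbf z_s\in\mathcal Z_s$ there are domains $\mathbf u_0,\dots,\mathbf u_{2n_s}$ for which the vectors $\mathbf w(\mathbf z_s,\mathbf u_j)-\mathbf w(\mathbf z_s,\mathbf u_0)$, $1\le j\le 2n_s$, are linearly independent, where*

$$
\mathbf w(\mathbf z_s,\mathbf u)=\left(\Big(\frac{\partial q_k}{\partial z_k}(z_k,\mathbf u)\Big)_{k\in S},\ \Big(\frac{\partial^2 q_k}{\partial z_k^2}(z_k,\mathbf u)\Big)_{k\in S}\right)\in\mathbb R^{2n_s}.
$$

*Then, for every estimated model that matches the data, there are a permutation $\pi$ of $S$ and invertible functions $\psi_i$ of one variable such that*

$$
z_i=h_i(\hat{\mathbf z})=\psi_i(\hat z_{\pi(i)})\qquad\text{for all } i\in S,\ \hat{\mathbf z}\in\hat{\mathcal Z}.
$$

The proof is in Appendix A.1. As in the original, the domains in A3 may depend on the point, and A3 is not imposed on the estimated model.

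The idea is easiest to see when the changing components are Gaussian. Every log-likelihood ratio is then a sum of one-variable quadratics. By A3, these ratios and the constants span all such sums, so $(z_i-b)^2$ lies in their span for each $i\in S$ and each $b$. For general densities the same is true up to an error of smaller order, which is enough.

The original proof differentiates $\log|\det\mathbf J_h|$ twice, and so involves three derivatives of $h$. Cancelling the determinant first, as Hyvärinen et al. (2019) do, still leaves the second derivatives of $h$ as unknowns. Here these derivatives never appear and need not exist.

### 4.2. Identifiability of the Invariant Block

Call a subset of $\mathcal Z$ a *cylinder* if it has the form $B\times\mathcal Z_s$ with $B\subseteq\mathcal Z_c$.

**Theorem 2** (Kong et al., 2022). *Suppose that the process (1) satisfies A1, A2 and the following assumption.*

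- *A4 (Domain variability): if a measurable set $A\subseteq\mathcal Z$ has positive probability in every domain and is not a cylinder, then its probability differs between some two domains.*

*Then, for every estimated model that matches the data, $\hat{\mathbf z}_c=\gamma(\mathbf z_c)$ for a bijection $\gamma:\mathcal Z_c\to\hat{\mathcal Z}_c$.*

The proof is in Appendix A.2. It applies A4 directly to events determined by $\hat{\mathbf z}_c$, and so avoids the decomposition of these events in the original four-step argument. The assumption, however, is too strong.

**Proposition 3.** *If $n_c,n_s\ge1$, no process (1) satisfying A1 and A2 satisfies A4, even if sets that differ from a cylinder by a null set are exempted. Moreover, A1–A3 do not imply the conclusion of Theorem 2.*

The proof is in Appendix A.3. Theorem 2 is therefore vacuous as stated. Our proof of it does not exploit this. It uses A4 only for the sets $h(O\times\hat{\mathcal Z}_s)$ with $O$ open, so it applies to any restricted class of estimators for which A4 holds on those sets.

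## 5. Conclusion

The linear independence assumption says that log-likelihood ratios can imitate, to second order, any sum of one-variable quadratics in the changing components. Imitating a single square separates a component from the other changing components and from the invariant ones at the same time. Recovering the invariant block is a different problem, which in general requires further restrictions on the model.

## References

Hyvärinen, A. and Morioka, H. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3):429–439, 1999.

Hyvärinen, A., Sasaki, H., and Turner, R. E. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019. arXiv:1805.08651.

Kong, L., Xie, S., Yao, W., Zheng, Y., Chen, G., Stojanov, P., Akinwande, V., and Zhang, K. Partial identifiability for domain adaptation. arXiv:2306.06510. Conference version: Partial disentanglement for domain adaptation, *ICML*, 2022.

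Li, Z., Cai, R., Chen, G., Sun, B., Hao, Z., and Zhang, K. Subspace identification for multi-source domain adaptation. *NeurIPS*, 2023. arXiv:2310.04723.

Montagna, F. On the identifiability of causal graphs with the invariance principle. *ICLR*, 2026. arXiv:2510.13583.

Shrestha, S. and Fu, X. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. *ICLR*, 2025. arXiv:2411.03755.

Sun, B., Ng, I., Chen, G., Shen, Y., Ho, Q., and Zhang, K. Continual learning of nonlinear independent representations. arXiv:2408.05788, 2024.

Timilsina, S., Nguyen, H.-S., Shrestha, S., and Fu, X. Content-style identification via differential independence. arXiv:2605.17827, 2026.

von Kügelgen, J., Sharma, Y., Gresele, L., Brendel, W., Schölkopf, B., Besserve, M., and Locatello, F. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021. arXiv:2106.04619.

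Yi, S., Lu, Y., Squires, C., and Ravikumar, P. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

Zheng, Y., Ng, I., and Zhang, K. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022. arXiv:2206.07751.

## A. Appendix

### A.1. Proof for the changing components

*Proof of Theorem 1.* Fix $i\in S$ and a point of $\hat{\mathcal Z}$. Translate both latent spaces so that this point is $\mathbf 0$ and $h(\mathbf 0)=\mathbf 0$. Put $\mathbf v=\nabla h_i(\mathbf 0)$, which is nonzero because $\mathbf J_h$ is nonsingular.

**Step 1: construct a square.** Take the domains given by A3 at $\mathbf 0$, and set

$$
\varphi=a_0+\sum_{j=1}^{2n_s}a_j\log\frac{p_{\mathbf u_j}}{p_{\mathbf u_0}},\qquad
\hat\varphi=a_0+\sum_{j=1}^{2n_s}a_j\log\frac{\hat p_{\mathbf u_j}}{\hat p_{\mathbf u_0}} .
$$

The densities factorize and their invariant factors cancel. So each of $\varphi$ and $\hat\varphi$ is a sum of one-variable functions of the coordinates in $S$.

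The first and second derivatives at $0$ of the one-variable summands of $\varphi$ are the entries of $\sum_{j\ge1} a_j\big(\mathbf w(\mathbf 0,\mathbf u_j)-\mathbf w(\mathbf 0,\mathbf u_0)\big)$. By A3 we can prescribe these entries freely. Make the second derivative in $z_i$ equal to $2$ and all other entries $0$, and choose $a_0$ so that $\varphi(\mathbf 0)=0$. Taylor's theorem gives $\varphi(\mathbf z)=z_i^2+o(\|\mathbf z\|^2)$.

By (2), $\hat\varphi=\varphi\circ h$. Since $h$ is differentiable at $\mathbf 0$,

$$
\hat\varphi(\hat{\mathbf z})=(\mathbf v\cdot\hat{\mathbf z})^2+o(\|\hat{\mathbf z}\|^2). \tag{3}
$$

**Step 2: compare coefficients.** The function $\hat\varphi$ vanishes at $\mathbf 0$ and is a sum of one-variable functions of the coordinates in $S$. Hence $\hat\varphi(\hat{\mathbf z})=\sum_{k\in S}\hat\varphi(\hat z_k\mathbf e_k)$, where $\mathbf e_k$ is the $k$-th unit vector. Replace $\hat{\mathbf z}$ by $t\hat{\mathbf z}$, divide by $t^2$, and let $t\to0$. By (3),

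$$
(\mathbf v\cdot\hat{\mathbf z})^2=\sum_{k\in S}v_k^2\,\hat z_k^2\qquad\text{for all }\hat{\mathbf z}\in\mathbb R^n .
$$

Thus $v_k=0$ for $k\notin S$, and $v_kv_l=0$ for $k\ne l$. So $\mathbf v$ has exactly one nonzero entry, and its index lies in $S$.

**Step 3: let the point vary.** The point was arbitrary, so the open sets $\{\partial h_i/\partial\hat z_k\neq0\}$, $k\in S$, are disjoint and cover $\hat{\mathcal Z}$. By connectedness one of them, with index $\pi(i)$, is all of $\hat{\mathcal Z}$. Every other partial derivative of $h_i$ then vanishes identically, so $h_i(\hat{\mathbf z})=\psi_i(\hat z_{\pi(i)})$ with $\psi_i'$ nowhere zero. The function $\psi_i$ is strictly monotonic, and it is onto the range of $z_i$ because $h$ is onto. Finally, the rows of $\mathbf J_h$ are linearly independent, so $\pi:S\to S$ is injective and hence a permutation. ∎

### A.2. Proof for the invariant block

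*Proof of Theorem 2.* Let $H:\mathcal Z\to\hat{\mathcal Z}_c$ consist of the first $n_c$ components of $h^{-1}$. For a nonempty open set $O\subseteq\hat{\mathcal Z}_c$, the set $H^{-1}(O)=h(O\times\hat{\mathcal Z}_s)$ has probability $\mathbb P[\hat{\mathbf z}_c\in O]>0$, the same in every domain. By A4 it is a cylinder. If $H(\mathbf z_c,\mathbf z_s)\ne H(\mathbf z_c,\mathbf z_s')$, an open set containing only one of these two values would contradict this. Hence $H(\mathbf z_c,\mathbf z_s)=\gamma(\mathbf z_c)$ for a $C^1$ surjection $\gamma$.

The first $n_c$ rows of $\mathbf J_{h^{-1}}$ are $[\,\mathbf J_\gamma\ \ \mathbf 0\,]$, so $\mathbf J_\gamma$ is nonsingular. By the inverse function theorem, each fiber $\gamma^{-1}(\mathbf c)$ is discrete. It is also connected, because $\gamma^{-1}(\mathbf c)\times\mathcal Z_s=h(\{\mathbf c\}\times\hat{\mathcal Z}_s)$ is connected. Each fiber is therefore a single point. ∎

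### A.3. Examples concerning the assumptions

Neither proof above depends on this subsection.

*Proof of Proposition 3.* Let $B\subset\mathcal Z_c$ be the set where $z_1$ is below its median, so that $B$ has probability $1/2$ in every domain. Choose a measurable $D\subset\mathcal Z_s$ such that both $D$ and its complement have positive volume, and put

$$
A=(B\times D)\cup(B^c\times D^c).
$$

By independence, the probability of $A$ in domain $\mathbf u$ is

$$
\tfrac12\,\mathbb P[\mathbf z_s\in D\mid\mathbf u]+\tfrac12\,\mathbb P[\mathbf z_s\notin D\mid\mathbf u]=\tfrac12 .
$$

Every section of $A$ at a fixed $\mathbf z_c$ is $D$ or $D^c$. So $A$ is not a cylinder, even up to a null set, and A4 fails.

For the second claim we use a measure-preserving map, in the manner of Hyvärinen & Pajunen (1999). Let $\mathbf z_c\sim\mathcal N(\mathbf 0,\mathbf I_2)$, and let the scalar $z_s$ have laws $\mathcal N(0,1)$, $\mathcal N(1,1)$ and $\mathcal N(0,\tfrac12)$ in three domains. The two vectors in A3 are $(1,0)$ and $(-z_s,-1)$, so A1–A3 hold. Let $R(\theta)$ be the planar rotation by $\theta$. The diffeomorphism

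$$
h(\hat{\mathbf z}_c,\hat z_s)=(R(\hat z_s)\hat{\mathbf z}_c,\ \hat z_s)
$$

has Jacobian determinant $1$ and satisfies $p_{\mathbf u}\circ h=p_{\mathbf u}$. Thus $\hat g=g\circ h$ and $\hat p_{\mathbf u}=p_{\mathbf u}$ match the data, while $\hat{\mathbf z}_c=R(-z_s)\mathbf z_c$ depends on $z_s$. ∎

**Disconnected supports.** The convention on supports in Section 3 cannot simply be dropped from Theorem 1. Take $\mathcal Z=(\mathbb R\setminus\{0\})^2$ with $z_c$ standard Gaussian. In three domains, let $z_s$ have density proportional to $\exp(-at^2-bt^4)$, with $(a,b)=(1,1),(2,1),(1,2)$. The vectors in A3 are $(-2t,-2)$ and $(-4t^3,-12t^2)$, whose determinant $16t^3$ is nonzero. The map $h(\hat z_c,\hat z_s)=(\hat z_c,\operatorname{sgn}(\hat z_c)\hat z_s)$ is a smooth involution of $\mathcal Z$ that preserves all three distributions. Yet $z_s$ is not a function of $\hat z_s$.
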